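\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sg}{\mathbf{\Sigma}}

\begin{document}

\title{On the Number of Wishart Matrices Needed to Approximate a Sum of Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positively weighted sum of independent $m\times m$ complex central Wishart matrices with identity covariance describes the multiple-input multiple-output (MIMO) multiple access channel under Rayleigh fading. Kumar, Pivaro, Fraidenraich and Dias proposed replacing such a sum by one equivalent Wishart matrix. We determine how far this idea can be taken, by finding how many Wishart matrices are needed in the worst case over the number of summands and their weights. The approximating matrices also have covariance proportional to the identity, and may have any positive integer degrees of freedom.

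Fix the tolerance, and consider all sums whose summands have at least $m$ degrees of freedom. As $m\to\infty$, we prove that $(1+o(1))\ln m/\ln\ln m$ matrices are necessary and sufficient to reproduce the joint eigenvalue distribution in total variation. Asymptotically half as many are necessary and sufficient to reproduce the ergodic sum capacity within a constant, at all signal-to-noise ratios simultaneously.

If the summands have at least $n\ge m$ degrees of freedom, a fixed number $r$ of matrices suffices for the first task when $m^{2r+1}\ll n^{2r-1}$, and for the second when $m^{2r+1}\ll n^{2r}$. It fails in the worst case when these relations are reversed. All lower bounds come from an explicit sum of $r+1$ matrices whose weights lie within a factor of two.
\end{abstract}

\begin{IEEEkeywords}
Wishart matrices, joint eigenvalue distribution, total variation, ergodic sum capacity, minimax approximation.
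\end{IEEEkeywords}

\section{Introduction}

\subsection{Wishart sums and multiuser MIMO}

\IEEEPARstart{T}{he} performance of a multiantenna link under Rayleigh fading is governed by the eigenvalues of a Wishart matrix \cite{Telatar}. When $K$ users transmit to one receiver with $m$ antennas, each user contributes its own $m\times m$ Wishart matrix, weighted by its signal-to-noise ratio (SNR). The sum rate depends on the eigenvalues of the total.

Kumar, Pivaro, Fraidenraich and Dias \cite{KPFD} expressed the marginal eigenvalue density of this sum as a determinant with one block per user. They also proposed a much simpler description: a single Wishart matrix whose mean and variance match those of the sum, up to rounding of the degrees of freedom. This rule descends from Satterthwaite \cite{Satt} and Tan and Gupta \cite{TanGupta}. It is very accurate in the experiments of \cite{KPFD}, which have $m\le 8$.

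Two questions follow. Could a better rule, or a few more matrices, remain accurate for every set of weights as the array grows? If not, how many matrices does it take?

\subsection{Earlier work on the approximation error}

Upper bounds for the one-term approximation were recently obtained by Stein's method, for Wishart sums in \cite{Stein1} and for scalar gamma sums in \cite{Stein2}.

Sharp dependence on the dimension is known for other approximations. A real $m\times m$ Wishart matrix with $n$ degrees of freedom is close to a Gaussian matrix in total variation when $m^3\ll n$, and far from it when $m^3\gg n$ \cite{BDER,JiangLi}. Brennan, Bresler and Huang \cite{BBH} found the corresponding threshold for unequal weights, with the diagonal removed. Ch\'etelat and Wells \cite{CW} approximated one Wishart law by explicit non-Gaussian densities in the ranges $m^{j+3}\ll n^{j+1}$, for each fixed $j$. The same exponents govern the estimation of power sums of the weights \cite{LNW,KV}. The approximation results in this line all require the dimension to be much smaller than the degrees of freedom, whereas the experiments of \cite{KPFD} use square channel matrices.

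The closest question in spirit is that of Ma, Wu and Yang \cite{MWY}, who determine how many components are needed to approximate a scalar Gaussian mixture. We know of no earlier result on the optimal number of Wishart summands.

\subsection{Contribution of this paper}

We bound the worst-case error of the best $r$-matrix approximation from below and from above, for large $m$ and $r\le\ln m$. All covariances are proportional to the identity. The original summands have at least $n\ge m$ degrees of freedom, while the approximating ones may have any positive integer number. The error in the capacity and the error in the joint eigenvalue law are controlled, respectively, by
\begin{equation}\label{eq:Lambda}
\Lambda_1=m\Big(\frac{m}{nr}\Big)^{2r}
\qquad\text{and}\qquad
\Lambda_2=m\Big(\frac{m}{nr}\Big)^{r-1/2}.
\end{equation}
For a fixed tolerance there is a constant $C$ such that approximation is always possible when the relevant quantity is below $C^{-r}$, and impossible in the worst case when it is above $C^r$. This is precise enough to give the thresholds for every fixed $r$. For square channels it gives the number of matrices together with its leading constant. Neither $K$ nor the spread of the weights enters the bounds.

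Several ingredients are borrowed. The test statistic in the lower bound is the cycle estimator of \cite{LNW,KV}, for which we prove a variance bound that is only exponential in the cycle length. The capacity bound uses the classical large-system formula \cite{TV}, with an error estimate that is uniform in the weights. In the upper bound we move the weights by shifting the constant term of a real-rooted polynomial. This move, and the shape of the vectors at which it stops, are found in Brady \cite[Sec.~5]{Brady}; see also Arnold \cite{Arnold}. Paths with fixed low moments also appear in quantum estimation \cite{Liu}. Our main technical step is Lemma~\ref{lem:cost}, which bounds the effect of such a move on the matrix law and remains useful when $n=m$.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:app} applies them to multiuser channels, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes. The two main proofs are in the appendices.

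\section{Preliminaries}\label{sec:prelim}

Let $g_1,g_2,\dots$ be independent $\mathcal{CN}(0,\I_m)$ vectors. The law of $\sum_{i=1}^p g_ig_i^\dagger$ is the complex central Wishart distribution $\mathcal{CW}_m(p,\I_m)$. We allow every integer $p\ge1$; the matrix is singular if $p<m$. The model of \cite{KPFD} is
\begin{equation}\label{eq:sum}
\overline{\W}=\sum_{i=1}^K\frac{a_i}{p_i}\W_i,\qquad a_i>0,\qquad \W_i\sim\mathcal{CW}_m(p_i,\I_m)\ \text{independent}.
\end{equation}

A \emph{weight vector} $u$ is a finite list of nonnegative numbers. We write
\begin{equation}
\X_u=\sum_i u_i\,g_ig_i^\dagger,\qquad s_j(u)=\sum_i u_i^j,\qquad \Ca(u)=\E\ln\det(\I+\X_u).
\end{equation}
Listing each $a_i/p_i$ exactly $p_i$ times gives a vector $v$ such that $\X_v$ has the law of \eqref{eq:sum}. The \emph{order} of $u$ is the number of its distinct positive entries. Thus sums of at most $r$ Wishart matrices correspond to vectors of order at most $r$. Let $\mathcal V_n$ be the set of weight vectors, of any length, in which every positive value occurs at least $n$ times. These describe the sums \eqref{eq:sum} with all $p_i\ge n$.

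We use two distances:
\begin{equation}
d_1(u,v)=\sup_{\rho>0}|\Ca(\rho u)-\Ca(\rho v)|,\qquad
d_2(u,v)=\sup_{\mathcal B}|\Pr(\X_u\in\mathcal B)-\Pr(\X_v\in\mathcal B)|,
\end{equation}
where $\mathcal B$ ranges over Borel sets. The first is the largest capacity error, in nats, over all SNRs. The second is the total variation distance. By unitary invariance, it equals the total variation distance between the joint laws of the eigenvalues. For $\theta=1,2$, the worst-case error of the best $r$-matrix approximation is
\begin{equation}
\mathcal E_\theta(r)=\sup_{v\in\mathcal V_n}\ \inf_{u\text{ of order}\,\le r}\ d_\theta(u,v).
\end{equation}
It depends on $m$ and $n$, and is nonincreasing in $r$.

Throughout, $m_0$ is a sufficiently large absolute constant, and $C\ge1$ is an absolute constant that may change from line to line. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

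\section{Main Results}\label{sec:main}

\subsection{Lower bound for every sum of $r$ Wishart matrices}

\begin{proposition}\label{prop:lower}
Let $n\ge m\ge m_0$ and $1\le r\le\ln m$. Let $v\in\mathcal V_n$ be the weight vector of
\begin{equation}\label{eq:hard}
\sum_{l=0}^{r}\Big(1+\frac lr\Big)\W_l,\qquad \W_l\sim\mathcal{CW}_m(n,\I_m)\ \text{independent}.
\end{equation}
Then every weight vector $u$ of order at most $r$ satisfies
\begin{equation}\label{eq:lower}
d_1(u,v)\ge C^{-r}\Lambda_1-C,\qquad d_2(u,v)\ge1-\frac{C^r}{\Lambda_2}.
\end{equation}
\end{proposition}

\emph{Proof:} See Appendix~\ref{app:lower}.

The weights and degrees of freedom of the approximation are unrestricted. In particular, they need not be chosen by matching moments.

\subsection{A matching approximation}

\begin{proposition}\label{prop:upper}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $n\ge m\ge m_0$ and $1\le r\le\ln m$. For every $v\in\mathcal V_n$ there is a weight vector $u$ of order at most $r$ such that
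\begin{equation}\label{eq:upper}
d_1(u,v)\le C_\varepsilon^{\,r}\Lambda_1+\varepsilon
\qquad\text{and}\qquad
d_2(u,v)\le C_\varepsilon^{\,r}\Lambda_2+\varepsilon .
\end{equation}
Moreover, $u$ has no more positive entries than $v$.
\end{proposition}

\emph{Proof:} See Appendix~\ref{app:upper}.

The construction leaves a bounded number of the heaviest summands untouched. The other weights are deformed, with their low power sums fixed, until they nearly collapse onto the permitted number of values. This is a form of Gauss quadrature in which the degrees of freedom remain integers. The term $\varepsilon$ pays for a final rounding step.

\subsection{The number of matrices}

Let $r_\theta$ be the least $r\ge1$ with $\mathcal E_\theta(r)\le\varepsilon$. The tolerance $\varepsilon>0$ is fixed, and $\varepsilon<1$ when $\theta=2$.

\begin{proposition}\label{prop:count}
Let $m\to\infty$ with $n\ge m$.
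\begin{enumerate}
\item If $n/m$ is bounded, in particular if $n=m$, then
\begin{equation}
r_1=\Big(\frac12+o(1)\Big)\frac{\ln m}{\ln\ln m},\qquad r_2=(1+o(1))\frac{\ln m}{\ln\ln m}.
\end{equation}
\item For fixed $r$,
\begin{equation}
\mathcal E_1(r)\to\begin{cases}0,& m^{2r+1}/n^{2r}\to0,\\ \infty,& m^{2r+1}/n^{2r}\to\infty,\end{cases}
\qquad
\mathcal E_2(r)\to\begin{cases}0,& m^{2r+1}/n^{2r-1}\to0,\\ 1,& m^{2r+1}/n^{2r-1}\to\infty.\end{cases}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For the first part, take $r=\lfloor\alpha\ln m/\ln\ln m\rfloor$ with $\alpha>0$ fixed. Then $r^r=m^{\alpha+o(1)}$, while the $r$th power of any constant is $m^{o(1)}$. Hence $\Lambda_1=m^{1-2\alpha+o(1)}$ and $\Lambda_2=m^{1-\alpha+o(1)}$. If the exponent is positive, \eqref{eq:lower} gives $\mathcal E_\theta(r)>\varepsilon$ for large $m$. If it is negative, \eqref{eq:upper} with $\varepsilon/2$ gives $\mathcal E_\theta(r)\le\varepsilon$ for large $m$. Monotonicity in $r$ completes the argument. The second part follows directly from \eqref{eq:lower} and \eqref{eq:upper}, since the tolerance in \eqref{eq:upper} is arbitrary.
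\end{IEEEproof}

\section{Application}\label{sec:app}

Consider a multiple access channel with independent Rayleigh fading, known at the receiver only. The receiver has $m$ antennas. User $i$ has $p_i\ge m$ antennas and SNR $\rho a_i$, and signals isotropically. The instantaneous sum rate is $\ln\det(\I+\rho\overline{\W})$, and its mean is the ergodic sum capacity.

By Proposition~\ref{prop:count}, any number of such users can be replaced by $(\frac12+o(1))\ln m/\ln\ln m$ virtual users while changing the sum capacity by at most $\varepsilon$ at every $\rho$. The virtual users may have fewer than $m$ antennas each, and need no more antennas in total than the real ones. With asymptotically twice as many virtual users, the probability of every event determined by the eigenvalues changes by at most $\varepsilon$. This covers the sum-rate outage probability at all rates and SNRs, and the laws of the extreme eigenvalues.

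Each cut of the relay channel considered in \cite{KPFD} involves two Wishart matrices, so the relevant case is $r=1$. Take $p_1=p_2=m$ and $a_2=2a_1$. By Proposition~\ref{prop:lower}, every single Wishart matrix misses the capacity of this cut by at least $m/C-C$ nats at some SNR. Its joint eigenvalue law is at distance at least $1-C/m$ from the true one. No alternative formula for the equivalent degrees of freedom avoids this.

The capacity statements concern one approximation used at all SNRs. The rule of \cite{KPFD} is of this kind, since its degrees of freedom depend only on the ratios of the $a_i$. At one prescribed SNR, the capacity can be matched exactly by rescaling.

\section{Numerical Values}\label{sec:num}

Let $n=\lceil m^{1+\delta}\rceil$ with $\delta>0$ fixed. For all sufficiently large $m$, Proposition~\ref{prop:count} gives $r_1=\lceil 1/(2\delta)\rceil$ and $r_2=\lceil 1/\delta+1/2\rceil$, in each case provided that the number being rounded is not an integer. Table~\ref{tab:count} lists some values. They are consequences of the proposition, not simulation results. Our constants are large, and the bounds say nothing about the small arrays tested in \cite{KPFD}.

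\begin{table}[h]
\caption{Worst-case number of Wishart matrices needed for large $m$}
\label{tab:count}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Minimum degrees of freedom $n$ & Sum capacity, $r_1$ & Joint eigenvalue law, $r_2$\\ \hline
$m^4$ & 1 & 1\\
$m^2$ & 1 & 2\\
$m^{4/3}$ & 2 & 4\\
$m^{6/5}$ & 3 & 6\\
$m^{10/9}$ & 5 & 10\\
$m$ & $\sim\ln m/(2\ln\ln m)$ & $\sim\ln m/\ln\ln m$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

For covariances proportional to the identity and large square channels, no fixed number of Wishart matrices approximates every Wishart sum, either in total variation or within a constant in capacity. The number required nevertheless grows only like $\ln m/\ln\ln m$, however many users there are and however unequal their powers. We found the leading constant for both criteria, and the thresholds for each fixed number of matrices.

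Three questions remain open. We have not determined the limiting error at the thresholds. We do not know whether the upper bound persists when every approximating matrix must have at least $m$ degrees of freedom. Finally, approximating matrices with general covariances are not covered by our lower bound.

\appendices

\section{Auxiliary estimates}\label{app:aux}

We assume $m\ge m_0$ in all appendices. The \emph{transform} of a complex measure $\mu$ on Hermitian matrices is $\int e^{\tr\T\X}d\mu(\X)$, where $\T$ is skew-Hermitian. The \emph{norm} of $\mu$ is its total variation norm. The law of $\X_u$ has transform
\begin{equation}
\phi_u(\T)=\prod_i\det(\I-u_i\T)^{-1}.
\end{equation}
The directional derivative $\partial_{\A}$ is extended to non-Hermitian $\A$ by complex linearity, so that $\partial_{\A}e^{\tr\T\X}=\tr(\T\A)e^{\tr\T\X}$. We write $\cyc(\sigma)$ for the number of cycles of a permutation, and recall that
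\begin{equation}\label{eq:stirling}
\sum_{\sigma\in\mathfrak S_d}m^{\cyc(\sigma)}=m(m+1)\cdots(m+d-1)\le(2m)^d\qquad(d\le m).
\end{equation}

\begin{lemma}\label{lem:trace}
Let $\xi_1,\xi_2,\dots$ be independent copies of $hh^\dagger-\I_N$, where $h\sim\mathcal{CN}(0,\I_N)$. Let $\gamma=(1\,2\cdots d)$, and for $\tau\in\mathfrak S_d$ put $\tau^*=\gamma\tau\gamma^{-1}\tau^{-1}$.
\begin{enumerate}
\item Let $\D$ be real and diagonal, and let $F_\tau=\tr(\D^{n_1}\xi_{\tau(1)}\cdots\D^{n_d}\xi_{\tau(d)})$. Then
\begin{equation}
\E[F_{\rm id}\overline{F_\tau}]=\prod_{O\text{ a cycle of }\tau^*}\tr\D^{N_O},\qquad N_O=\sum_{t\in O}(n_t+n_{\tau^{-1}(t)}).
\end{equation}
\item If $d\le m$, then $\sum_\tau m^{\cyc(\tau^*)}\le(4m)^d$.
\item Let $N=m>d$ and $\Xi=\sum_{\mathbf i}\kappa(\mathbf i)\xi_{i_1}\cdots\xi_{i_d}$, a finite sum over tuples of distinct indices. Then
\begin{equation}
\E|\tr\Xi|^2\le(4m)^d\|\kappa\|_2^2,\qquad \E\|\Xi\|_F^2\le(4m)^{d+1}\|\kappa\|_2^2 .
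\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The entries of $\xi$ are centered and satisfy $\E[\xi_{ab}\overline{\xi_{a'b'}}]=\delta_{aa'}\delta_{bb'}$. Expand $F_{\rm id}$ and $F_\tau$ with summation indices $(a_t)$ and $(b_t)$. A term survives exactly when $b_t=a_{\tau(t)}$ and $b_{\gamma(t)}=a_{\gamma\tau(t)}$ for all $t$. Equivalently, $b=a\circ\tau$ and $a$ is constant on the cycles of $\tau^*$. This proves the first part.

The centralizer of $\gamma$ has $d$ elements, so each value of $\tau^*$ arises from $d$ permutations $\tau$. The second part follows from \eqref{eq:stirling} and $d\le2^d$.

In the third part, two tuples are correlated only if one is a permutation of the other. For each $\tau$, the corresponding terms contribute at most $m^{\cyc(\tau^*)}\|\kappa\|_2^2$, by the first part with $\D=\I$ and the Cauchy--Schwarz inequality. Summing over $\tau$ gives the first bound. The second bound follows from the first, because $\E\|\Xi\|_F^2=\E|\tr(\Xi\xi_0)|^2$ for a further independent copy $\xi_0$.
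\end{IEEEproof}

The next estimate is standard; the argument follows Edelman \cite{Edelman}.

\begin{lemma}\label{lem:min}
If $\W\sim\mathcal{CW}_m(2m,\I_m)$ and $1\le k\le m/2$, then $\E\lambda_{\min}(\W)^{-k}\le2(4e/m)^k$.
\end{lemma}

\begin{IEEEproof}
The integral of $\prod_i\lambda_i^ae^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2$ over $(0,\infty)^m$ is $Z_{m,a}=\prod_{j=1}^mj!\,(j-1+a)!$. For $a=m$, the normalized integrand is the eigenvalue density of $\W$. Since $(\lambda_i-x)^2\le\lambda_i^2$ for $\lambda_i\ge x\ge0$, the density of $\lambda_{\min}$ at $x$ is at most $mx^mZ_{m-1,m+2}/Z_{m,m}$. Hence
\begin{equation}
\Pr(\lambda_{\min}\le x)\le\binom{2m}{m+1}\frac{x^{m+1}}{(m+1)!}\le\Big(\frac{4ex}{m}\Big)^{m+1}.
\end{equation}
Integration gives $\E\lambda_{\min}^{-k}\le(4e/m)^k(m+1)/(m+1-k)$.
\end{IEEEproof}

\begin{lemma}\label{lem:crude}
Let $u$ have $2m$ entries, all at least $\omega>0$. Let $1\le j\le m/2$, and let $\A_1,\dots,\A_j$ be complex matrices. Then $\phi_u(\T)\prod_a\tr(\T\A_a)$ is the transform of a measure of norm at most $\prod_a(m^4\|\A_a\|/\omega)$.
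\end{lemma}

\begin{IEEEproof}
Write $[g_1\cdots g_{2m}]=\W^{1/2}\mathbf U$, where $\W\sim\mathcal{CW}_m(2m,\I_m)$ and $\mathbf U$ is independent of $\W$, with orthonormal rows. Then $\X_u=\W^{1/2}\Sg\W^{1/2}$ with $\Sg=\mathbf U\diag(u)\mathbf U^\dagger\succeq\omega\I$. The matrix $\Sg^{1/2}\W\Sg^{1/2}$ has the same eigenvalues. Both laws are unitarily invariant, so they coincide. Conditioning on $\Sg$ and replacing $\A_a$ by $\Sg^{-1/2}\A_a\Sg^{-1/2}$ reduces the claim to $\X_u=\W$ and $\omega=1$.

On the positive definite cone, the density of $\W$ is the entire function $f(\W)\propto(\det\W)^me^{-\tr\W}$. Its extension by zero is of class $C^{m-1}$. By integration by parts, the required measure has density $(-1)^j\partial_{\A_1}\cdots\partial_{\A_j}f$ on the cone. Put $\delta=\min\{1,\lambda_{\min}(\W)\}/m^2$. For complex $\A$ with $\|\A\|\le\delta$ we have $|f(\W+\A)|\le e^2f(\W)$. Cauchy's estimate therefore gives
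\begin{equation}
|\partial_{\A_1}\cdots\partial_{\A_j}f(\W)|\le e^2f(\W)\prod_a\frac{j\|\A_a\|}{\delta}.
\end{equation}
By Lemma~\ref{lem:min}, $\E\delta^{-j}\le3m^{2j}$. The claim follows because $3e^2j^jm^{2j}\le m^{4j}$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Put $x_l=1+l/r$ and $p=n(r+1)\le2nr$. Let $b_1,\dots,b_r$ be the distinct positive values of $u$, padded with zeros if necessary. Define
\begin{equation}
\Pi=\prod_{i=1}^r(2+b_i),\qquad \pi(x)=\frac1\Pi\prod_{i=1}^r(x-b_i).
\end{equation}
Lagrange interpolation at $x_0,\dots,x_r$ gives
\begin{equation}
1=|\pi(-2)|\le\max_l|\pi(x_l)|\sum_{l=0}^r\frac{(4r)^r}{l!\,(r-l)!}\le(8e)^r\max_l|\pi(x_l)|.
\end{equation}
Thus some node $x_*\in\{x_0,\dots,x_r\}$ satisfies
\begin{equation}\label{eq:node}
|\pi(x_*)|\ge(8e)^{-r}.
\end{equation}

\subsection{Total variation}

\emph{An estimator of the power sums.} For $1\le j\le m/2$, let $\hat s_j(\X)$ be the average of $X_{a_1a_2}X_{a_2a_3}\cdots X_{a_ja_1}$ over all tuples of distinct indices. It is real. We claim that, for every weight vector $u$,
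\begin{equation}\label{eq:var}
\E\hat s_j(\X_u)=s_j(u),\qquad \var\hat s_j(\X_u)\le32^jM_j(u),\qquad
M_j(u)=\max\Big\{\Big(\frac{s_2(u)}m\Big)^j,\frac{s_j(u)^2}{m}\Big\}.
\end{equation}
Write $X_{ab}=h_a^\dagger\D h_b$, where $\D=\diag(u)$ and $h_1,\dots,h_m$ are independent standard complex Gaussian vectors. With $\xi_a=h_ah_a^\dagger-\I$, the product along a tuple equals $\tr\prod_t\D(\I+\xi_{a_t})$. Expanding splits $\hat s_j$ into $2^j$ terms. One of them is $s_j(u)$. Each of the others is centered, and is the average of $\tr(\D^{n_1}\xi_{a_1}\cdots\D^{n_d}\xi_{a_d})$ over distinct $a_1,\dots,a_d$, for fixed $n_t\ge1$ with sum $j$. By Lemma~\ref{lem:trace}, its second absolute moment is
\begin{equation}\label{eq:second}
\frac{1}{m(m-1)\cdots(m-d+1)}\sum_{\tau\in\mathfrak S_d}\prod_Os_{N_O}(u),\qquad N_O\ge2,\quad\sum_ON_O=2j.
\end{equation}
The inequality $s_N(u)/m\le M_j(u)^{N/(2j)}$ holds at $N=2$, and at $N=2j$ because $s_{2j}\le s_j^2$. By log-convexity it holds in between. Hence \eqref{eq:second} is at most $(2/m)^d(4m)^dM_j(u)\le8^jM_j(u)$. The triangle inequality in $L^2$ gives \eqref{eq:var}.

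\emph{One power sum must differ.} Write $x\pi(x)^2=\sum_{j=1}^{2r+1}f_jx^j$. Then $\sum_j|f_j|2^j\le2$. This polynomial vanishes at every entry of $u$ and is nonnegative at every entry of $v$. By \eqref{eq:node},
\begin{equation}
\sum_jf_j\,\big(s_j(v)-s_j(u)\big)\ge n(8e)^{-2r}.
\end{equation}
Since $s_j(v)\le2^jp$, some $j\le2r+1$ satisfies
\begin{equation}\label{eq:gap}
|s_j(u)-s_j(v)|\ge\delta s_j(v),\qquad \delta=\frac{(8e)^{-2r}}{2(r+1)}.
\end{equation}
If $s_2(u)>2s_2(v)$, we choose $j=2$, for which \eqref{eq:gap} also holds. Put $s=\max\{s_j(u),s_j(v)\}\ge p$. The two means of $\hat s_j$ differ by at least $\delta s/2$.

\emph{The test.} Let $M=\max\{M_j(u),M_j(v)\}$. If $j=2$, then $M/s^2\le1/m$. Otherwise $s_2(u)\le2s_2(v)\le8p$. In both cases,
\begin{equation}
\frac M{s^2}\le\max\Big\{\frac1m,\frac{(8p/m)^{2r+1}}{p^2}\Big\}\le\max\Big\{\frac1m,\frac{C^r}{\Lambda_2^2}\Big\}.
\end{equation}
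We may assume $\Lambda_2\ge1$, as the claim is trivial otherwise. Also $\Lambda_2\le m$, so $M/s^2\le C^r/\Lambda_2$. Compare $\hat s_j$ with the midpoint of its two means. By Chebyshev's inequality, the two error probabilities of this test add up to at most $2\cdot32^jM/(\delta s/4)^2\le C^r/\Lambda_2$. This proves the bound on $d_2$.

\subsection{Capacity}

Put $H_u(t)=\sum_i\ln(1+u_it)$ and $\psi(x)=x/(1+x)$. The large-system approximation to $\Ca(u)$ is
\begin{equation}\label{eq:C0}
\Ca_0(u)=\min_{z>0}\Big[H_u(z)+z-m-m\ln\frac zm\Big].
\end{equation}
The minimizer $z(u)$ is the unique positive solution of $z+\sum_i\psi(u_iz)=m$. The following lemma is a quantitative version of the usual leave-one-out argument \cite{SB}.

\begin{lemma}\label{lem:det}
Every weight vector $u$ with $\Ca(u)\le m/2$ satisfies $|\Ca(u)-\Ca_0(u)|\le22$ and $z(u)\ge m/3$.
\end{lemma}

\begin{IEEEproof}
Let $\R=(\I+\X_u)^{-1}$, and let $\R_i$ be the same matrix with the $i$th term of $\X_u$ omitted. Put $y=\E\tr\R$ and $q_i=g_i^\dagger\R_ig_i$. Since $\psi(x)\le\ln(1+x)$, we have $m-y\le\Ca(u)$, so $y\ge m/2$. The Sherman--Morrison formula gives
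\begin{equation}\label{eq:SM}
m-\tr\R=\sum_i\psi(u_iq_i),\qquad 0\le\tr\R_i-\tr\R\le\psi(u_iq_i)\le1.
\end{equation}
By the Efron--Stein inequality, $\var\tr\R\le\sum_i\E(\tr\R_i-\tr\R)^2\le m$. Given $\R_i$, the variable $q_i$ has mean $\tr\R_i$ and variance $\tr\R_i^2\le m$. Thus $|\E q_i-y|\le1$ and $\E(q_i-y)^2\le5m$. Insert $a=u_iq_i$ and $b=u_iy$ in the identity
\begin{equation}
\psi(a)-\psi(b)=\frac{a-b}{(1+b)^2}-\frac{(a-b)^2}{(1+a)(1+b)^2}.
\end{equation}
As $u_i/(1+b)=\psi(b)/y$, we obtain
\begin{equation}
|\E\psi(u_iq_i)-\psi(u_iy)|\le\Big(\frac1y+\frac{5m}{y^2}\Big)\psi(u_iy)\le\frac{22}{m}\psi(u_iy).
\end{equation}
Sum over $i$ and use \eqref{eq:SM}. This shows first that $\sum_i\psi(u_iy)\le2(m-y)$, and then that $|y+\sum_i\psi(u_iy)-m|\le44(m-y)/m$. The function $z+\sum_i\psi(u_iz)$ has slope at least one, so
\begin{equation}\label{eq:yz}
|y-z(u)|\le44(m-y)/m.
\end{equation}
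In particular $z(u)\ge m/2-22\ge m/3$.

The estimate \eqref{eq:yz} applies to $\rho u$ for all $0<\rho\le1$. With $y$ and $z$ evaluated at $\rho u$, we have $\rho\,\partial_\rho\Ca(\rho u)=m-y$ and $\rho\,\partial_\rho\Ca_0(\rho u)=m-z$. Both functions vanish at $\rho=0$. Integration gives $|\Ca(u)-\Ca_0(u)|\le44\,\Ca(u)/m\le22$.
\end{IEEEproof}

\emph{Reduction to a scalar function.} Since $\Lambda_1\le m$, we may assume $d_1(u,v)\le m/4$. For $\rho\le1/(8p)$ we have $\Ca(\rho v)\le m\rho s_1(v)\le m/4$, and hence $\Ca(\rho u)\le m/2$. By Lemma~\ref{lem:det},
\begin{equation}
|\Ca_0(\rho u)-\Ca_0(\rho v)|\le\Delta,\qquad \Delta=d_1(u,v)+44 .
\end{equation}
Evaluate the objective in \eqref{eq:C0} for $\rho u$ at the point $z(\rho v)$. This gives $H_u(t)-H_v(t)\ge-\Delta$ at $t=\rho z(\rho v)$. As $\rho$ ranges over $(0,1/(8p)]$, this $t$ varies continuously and covers $(0,t_0]$, where $t_0=m/(24p)$. The same argument applies with $u$ and $v$ exchanged. Therefore
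\begin{equation}\label{eq:H}
|H_v(t)-H_u(t)|\le\Delta\qquad(0\le t\le t_0).
\end{equation}

\emph{The scalar lower bound.} The function
\begin{equation}
N(t)=\big(H_v'(t)-H_u'(t)\big)\prod_{l=0}^r(1+x_lt)\prod_{i=1}^r(1+b_it)
\end{equation}
is a polynomial of degree at most $2r$. So $[0,t_0]$ splits into at most $2r+1$ intervals on which $H_v-H_u$ is monotone. On $[0,t_0]$ the two products together are at most $3^{r+1}\Pi$. By \eqref{eq:H},
\begin{equation}\label{eq:L1}
\int_0^{t_0}|N(t)|\,dt\le2(2r+1)3^{r+1}\Pi\Delta .
\end{equation}
Expand $N$ in the Legendre polynomials $\mathcal L_j(2t/t_0-1)$. They satisfy $|\mathcal L_j(x)|\le1$ for $|x|\le1$ and $|\mathcal L_j(x)|\le(2|x|)^j$ for $|x|\ge1$. It follows that
\begin{equation}\label{eq:Leg}
|N(-1/x_*)|\le(2r+1)^2\Big(\frac6{t_0}\Big)^{2r}\frac1{t_0}\int_0^{t_0}|N(t)|\,dt .
\end{equation}
At $t=-1/x_*$, only the term $nx_*/(1+x_*t)$ of $H_v'$ contributes to $N$. Also $\prod_{x_l\ne x_*}|x_*-x_l|\ge r!/(2r)^r\ge(2e)^{-r}$. With \eqref{eq:node} and $1\le x_*\le2$, this gives
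\begin{equation}\label{eq:res}
|N(-1/x_*)|=nx_*\prod_{x_l\ne x_*}\Big|1-\frac{x_l}{x_*}\Big|\prod_{i=1}^r\Big|1-\frac{b_i}{x_*}\Big|\ge n\Pi(8e)^{-2r}.
\end{equation}
Combining \eqref{eq:L1}--\eqref{eq:res} yields $\Delta\ge C^{-r}nt_0^{2r+1}$. Since $t_0\ge m/(48nr)$, we conclude that $\Delta\ge C^{-r}\Lambda_1$. This proves the bound on $d_1$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $\mathcal F_1$ consist of the functions $\ln\det(\I+\rho\X)$ with $\rho>0$. Let $\mathcal F_2$ consist of the smooth, compactly supported functions from Hermitian matrices to $[0,1]$. Then
\begin{equation}
d_\theta(u,v)=\sup_{\Psi\in\mathcal F_\theta}|\E\Psi(\X_u)-\E\Psi(\X_v)|.
\end{equation}
In particular, $d_\theta(u,v)$ is lower semicontinuous in $u$, for vectors of a fixed length.

\subsection{Moving $k$ weights}

Single out $k$ entries of $u$ and label them $1,\dots,k$. With $\gamma=(1\,2\cdots k)$, define
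\begin{equation}\label{eq:D}
\mathcal D_u\Psi=\E\big[\partial_{\A_1}\cdots\partial_{\A_k}\Psi(\X_u)\big],\qquad \A_s=g_{\gamma(s)}g_s^\dagger .
\end{equation}
For $k=1$, this is the derivative of $\E\Psi(\X_u)$ with respect to $u_1$. Put $\Y(x)=\T(\I-x\T)^{-1}$. We have the Gaussian identity
\begin{equation}\label{eq:tilt}
\E\big[gg^\dagger e^{xg^\dagger\T g}\big]=(\I-x\T)^{-1}\det(\I-x\T)^{-1}.
\end{equation}
Since $\prod_s\tr(\T\A_s)=\tr(g_1g_1^\dagger\T\cdots g_kg_k^\dagger\T)$, independence gives
\begin{equation}\label{eq:Dexp}
\mathcal D_u\,e^{\tr\T\X}=\phi_u(\T)\tr\prod_{s=1}^k\Y(u_s).
\end{equation}
This expression does not change if $\gamma$ is replaced by another $k$-cycle.

Now let $P$ be a monic polynomial of degree $k$. Suppose that, for $\tau$ in an open interval, $P+\tau$ has simple positive roots $u_1(\tau),\dots,u_k(\tau)$. Keep the other weights fixed. Then $\prod_{s\le k}(1-u_s(\tau)t)=t^kP(1/t)+\tau t^k$, so
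\begin{equation}\label{eq:logder}
\partial_\tau\sum_{s\le k}\ln(1-u_st)=\prod_{s\le k}\frac{t}{1-u_st}.
\end{equation}
Comparing powers of $t$ gives the first two identities below. Summing \eqref{eq:logder} over the eigenvalues $t$ of $\T$ and using \eqref{eq:Dexp} gives the third, for $\Psi=e^{\tr\T\X}$:
\begin{equation}\label{eq:move}
\partial_\tau s_j(u)=0\quad(j<k),\qquad \partial_\tau s_k(u)=-k,\qquad \partial_\tau\E\Psi(\X_u)=-\mathcal D_u\Psi .
\end{equation}

The left side of the third identity equals $\sum_su_s'(\tau)\,\E[\partial_{g_sg_s^\dagger}\Psi(\X_u)]$. By Fourier inversion, the identity holds for all smooth compactly supported $\Psi$. It extends to $\mathcal F_1$ by smooth cutoffs and dominated convergence, because on the positive semidefinite cone these functions have logarithmic growth and bounded derivatives. In the same way, $\mathcal D_u\Psi$ is independent of the choice of the $k$-cycle $\gamma$ for all $\Psi\in\mathcal F_1\cup\mathcal F_2$.

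\subsection{The cost of a move}

\begin{lemma}\label{lem:cost}
Let $\theta\in\{1,2\}$, $1\le k\le3\ln m$ and $w>0$. Let $u$ be a nonzero weight vector with $u_1,\dots,u_k\le w$, and put
\begin{equation}
\tilde u_i=\min\{u_i,w\},\qquad S=\sum_i\tilde u_i^{\,\theta},\qquad \beta=(m/S)^{1/\theta}.
\end{equation}
If $\beta w\le1/12$, then $|\mathcal D_u\Psi|\le(C_0\beta)^k$ for all $\Psi\in\mathcal F_\theta$, where $C_0=64e$.
\end{lemma}

\begin{IEEEproof}[Proof for $\theta=1$]
Let $\Psi=\ln\det(\I+\rho\X)$ and $\R=(\rho^{-1}\I+\X_u)^{-1}$. From $\partial_{\A}\Psi=\tr\R\A$ and $\partial_{\A}\R=-\R\A\R$, we find
\begin{equation}
\mathcal D_u\Psi=(-1)^{k-1}\,\E\sum_{\sigma}\prod_{s=1}^kg_s^\dagger\R\,g_{\gamma\sigma(s)},
\end{equation}
where $\sigma$ runs over the $k$-cycles. Let $g=g_1\otimes\cdots\otimes g_k$. Let $\Q$ be the sum, over all $k$-cycles, of the corresponding permutation operators on $(\mathbb C^m)^{\otimes k}$. It is Hermitian and commutes with $\R^{\otimes k}$. Averaging over the $k$-cycle $\gamma$ gives
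\begin{equation}
|\mathcal D_u\Psi|=\frac{\E[(\Q g)^\dagger\R^{\otimes k}\Q g]}{(k-1)!}\le\frac{\tr\Q^2}{(k-1)!}\,\E\lambda_{\min}(\X')^{-k}\le(2m)^k\,\E\lambda_{\min}(\X')^{-k}.
\end{equation}
Here $\X'=\sum_{i>k}\tilde u_ig_ig_i^\dagger\preceq\X_u$ is independent of $g$, and the last step uses \eqref{eq:stirling}.

Sort the weights of $\X'$ in decreasing order and cut them into blocks of length $2m$, padding with zeros. Let $\omega_j$ be the smallest weight in block $j$. Then $\X'\succeq\sum_j\omega_j\W_j$ with $\W_j\sim\mathcal{CW}_m(2m,\I_m)$. Every weight in block $j+1$ is at most $\omega_j$, so
\begin{equation}
2m\sum_j\omega_j\ge S-3mw\ge S/2 .
\end{equation}
Thus $\sum_j\omega_j\ge1/(4\beta)$. We have $\lambda_{\min}(\X')\ge\sum_j\omega_j\lambda_{\min}(\W_j)$. Convexity of $x^{-k}$ and Lemma~\ref{lem:min} give $\E\lambda_{\min}(\X')^{-k}\le2(16e\beta/m)^k$. Hence $|\mathcal D_u\Psi|\le2(32e\beta)^k$.
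\end{IEEEproof}

\begin{IEEEproof}[Proof for $\theta=2$]
It suffices to show that \eqref{eq:Dexp} is the transform of a measure of norm at most $(12\beta)^k$. Put
\begin{equation}
\xi_i=g_ig_i^\dagger-\I,\qquad \Z_i=u_i\Y(u_i)=(\I-u_i\T)^{-1}-\I .
\end{equation}
By \eqref{eq:tilt}, for distinct indices,
\begin{equation}\label{eq:xiZ}
\E\big[\xi_{i_1}\cdots\xi_{i_d}\,e^{\tr\T\X_u}\big]=\phi_u(\T)\,\Z_{i_1}\cdots\Z_{i_d}.
\end{equation}
The plan is to rewrite each $\Y(u_s)$ through many other indices, so that orthogonality makes the resulting combination of the $\xi_i$ small.

\emph{Step 1: choice of indices.} Since $S\ge144mw^2$, at least $144m$ weights are positive. Among the indices $i>k$, reserve a set $B$ of $2m$ indices with the largest weights. Put
\begin{equation}
\omega=\min_{i\in B}\tilde u_i,\qquad \omega_s=\max\{u_s,\omega\}\le w\quad(s\le k).
\end{equation}
Call an index $i>k$ \emph{free} if $i\notin B$ and $u_i>0$. A free index has $\tilde u_i\le\omega$. By considering $u_i\le u_s$ and $u_i>u_s$ separately, we get
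\begin{equation}\label{eq:ratio}
\frac{|u_s-u_i|}{u_i}\le\frac{\omega_s}{\tilde u_i}.
\end{equation}
Let $L=\lceil7\ln m\rceil+1$, so that $kL<m$. Independently of the $g_i$, draw $kL$ free indices successively without replacement, with probabilities proportional to $\tilde u_i^2$. At each draw the available total is at least $S-4mw^2\ge S/2$. So, given the past, the index $i$ is drawn with probability at most $2\tilde u_i^2/S$. Allot $L$ of the draws to each $s\le k$.

\emph{Step 2: expansion.} Let $i_1,\dots,i_L$ be the indices allotted to $s$. Iterating the resolvent identity $\Y(x)=\Y(x')+(x-x')\Y(x')\Y(x)$ gives
\begin{equation}\label{eq:newton}
\Y(u_s)=\sum_{l=1}^L\alpha_l\,\Z_{i_1}\cdots\Z_{i_l}+\alpha_*\,\Z_{i_1}\cdots\Z_{i_L}\Y(u_s).
\end{equation}
Each scalar coefficient depends only on $s$ and on the indices in its own term. By \eqref{eq:ratio},
\begin{equation}
|\alpha_l|\le\frac{\omega_s^{\,l-1}}{\tilde u_{i_1}\cdots\tilde u_{i_l}},\qquad |\alpha_*|\le\frac{\omega_s^{\,L}}{\tilde u_{i_1}\cdots\tilde u_{i_L}}.
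\end{equation}
Multiply \eqref{eq:newton} over $s$ and average over the draws. All the matrices commute, being functions of $\T$. A term of the product is specified by the set $J$ of those $s$ for which the last term of \eqref{eq:newton} is taken, together with lengths $1\le l_s\le L$ for $s\notin J$. Put $l_s=L$ for $s\in J$, and $d=\sum_sl_s<m$. The contribution of this term to \eqref{eq:Dexp} is
\begin{equation}\label{eq:term}
\phi_u(\T)\tr\Big[\sum_{\mathbf i}\kappa(\mathbf i)\,\Z_{i_1}\cdots\Z_{i_d}\prod_{s\in J}\Y(u_s)\Big],
\end{equation}
where $\mathbf i$ runs over tuples of distinct free indices, and
\begin{equation}
|\kappa(\mathbf i)|\le\Omega\prod_{a=1}^d\frac{2\tilde u_{i_a}}S,\qquad \Omega=\prod_{s\notin J}\omega_s^{\,l_s-1}\prod_{s\in J}\omega_s^{\,L}.
\end{equation}
Thus $\|\kappa\|_2\le\Omega(2/\sqrt S)^d$. By Lemma~\ref{lem:trace}, the matrix $\Xi=\sum_{\mathbf i}\kappa(\mathbf i)\xi_{i_1}\cdots\xi_{i_d}$ satisfies
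\begin{equation}\label{eq:Xi}
\E|\tr\Xi|\le\Omega(4\beta)^d,\qquad \E\|\Xi\|\le2\sqrt m\,\Omega(4\beta)^d .
\end{equation}

\emph{Step 3: the norm of one term.} We claim that \eqref{eq:term} is the transform of a measure of norm at most
\begin{equation}\label{eq:one}
\Omega(4\beta)^d\prod_{s\in J}\frac{m^7}{\omega_s}.
\end{equation}
If $J$ is empty, \eqref{eq:term} equals $\E[\tr(\Xi)e^{\tr\T\X_u}]$ by \eqref{eq:xiZ}, and \eqref{eq:Xi} proves the claim.

Otherwise, split $J$ into $J_1=\{s\in J:u_s\ge\omega\}$ and $J_2=J\setminus J_1$. Then $\omega_s=u_s$ on $J_1$ and $\omega_s=\omega$ on $J_2$. By \eqref{eq:tilt} and independence, \eqref{eq:term} equals
\begin{equation}
\E\Big[\tr\Big(\Xi'\prod_{s\in J_2}\T g_sg_s^\dagger\Big)e^{\tr\T\X_u}\Big],\qquad \Xi'=\Xi\prod_{s\in J_1}\frac{\xi_s}{u_s}.
\end{equation}
If $J_2$ is empty, the trace does not depend on $\T$ and has modulus at most $m\|\Xi'\|$. If $J_2=\{t_1,\dots,t_j\}$, the trace equals
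\begin{equation}
(g_{t_j}^\dagger\Xi'\T g_{t_1})(g_{t_1}^\dagger\T g_{t_2})\cdots(g_{t_{j-1}}^\dagger\T g_{t_j}).
\end{equation}
This has the form $\prod_{a=1}^j\tr(\T\A_a')$, with $\prod_a\|\A_a'\|\le\|\Xi'\|\prod_{s\in J_2}|g_s|^2$. It involves no vector $g_i$ with $i\in B$. We may therefore condition on the vectors outside $B$ and apply Lemma~\ref{lem:crude} to the block $B$; the other terms of $\X_u$ only translate the measure. In both cases we obtain a measure of norm at most
\begin{equation}
\E\Big[m\|\Xi\|\prod_{s\in J}\frac{m^4(1+|g_s|^2)}{\omega_s}\Big]\le2m^{3/2}\,\Omega(4\beta)^d\prod_{s\in J}\frac{2m^5}{\omega_s}.
\end{equation}
Here we used \eqref{eq:Xi} and the independence of $\Xi,g_1,\dots,g_k$. Since $J$ is nonempty, this proves \eqref{eq:one}.

\emph{Step 4: summation.} The bound \eqref{eq:one} factors over $s$. Since $4\beta\omega_s\le1/3$ and $L-1\ge7\ln m$, its sum over all terms is
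\begin{equation}
\prod_{s=1}^k4\beta\Big[\sum_{l=1}^L(4\beta\omega_s)^{l-1}+m^7(4\beta\omega_s)^{L-1}\Big]\le(12\beta)^k .
\end{equation}
This completes the proof.
\end{IEEEproof}

\subsection{Construction of the approximation}

Discard the zero entries of $v$, and let $w_1>w_2>\cdots$ be its distinct values. We may assume that there are more than $r$ of them, since otherwise $u=v$ works. Put
\begin{equation}
\eta=\min\{1/12,\ \varepsilon/C_0\},\qquad \ell=\lfloor m/(n\eta^2)\rfloor .
\end{equation}

\emph{The case $r\le\ell$.} Here $m/(nr)\ge\eta^2$, so $\Lambda_\theta\ge m\eta^{4r}$ and a crude approximation suffices. Let $\W\sim\mathcal{CW}_m(q,\I_m)$ with $q\ge m$. Then $\det\W$ is a product of independent gamma variables with shapes $q,\dots,q-m+1$. A gamma variable of shape $a\ge1$ has mean logarithm at least $\ln a-1$. Hence
\begin{equation}
\E\ln\det(\W/q)\ge\ln(m!/m^m)-m\ge-2m .
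\end{equation}
For any nonzero $v'\in\mathcal V_m$, the matrix $\X_{v'}/s_1(v')$ is a convex combination of such matrices $\W/q$. Concavity of $\ln\det$ therefore gives
\begin{equation}
m\max\{0,\ \ln(\rho s_1(v'))-2\}\le\Ca(\rho v')\le m\ln(1+\rho s_1(v')).
\end{equation}
The two sides differ by at most $3m$. So the vector $u$ with $m$ entries equal to $s_1(v)/m$ has $d_1(u,v)\le3m$, and trivially $d_2(u,v)\le1$. This proves \eqref{eq:upper} with $C_\varepsilon=3\eta^{-4}$.

From now on $r>\ell$. Put $h=r-\ell$, $k=2h+1$ and $w=w_{\ell+1}$. Entries of $v$ larger than $w$ will stay fixed, and we call the other positions \emph{movable}. For $\theta=1,2$, let
\begin{equation}
S_\theta=\sum_i\min\{v_i,w\}^\theta,\qquad \beta_\theta=(m/S_\theta)^{1/\theta}.
\end{equation}
Every value occurs at least $n$ times, so $S_\theta\ge njw_j^\theta$ for $\ell<j\le r$. Hence
\begin{equation}\label{eq:decay}
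\beta_\theta w_j\le\Big(\frac m{nj}\Big)^{1/\theta}\quad(\ell<j\le r),\qquad\text{and in particular}\quad\beta_\theta w\le\eta .
\end{equation}

\emph{Step 1: an extremal vector.} Let $\mathcal U$ be the set of vectors $u$ obtained from $v$ by replacing the movable entries with numbers in $[0,w]$, subject to
\begin{equation}\label{eq:U}
s_j(u)=s_j(v)\quad(1\le j<k),\qquad d_\theta(u,v)\le(C_0\beta_\theta)^k\big(s_k(v)-s_k(u)\big)\quad(\theta=1,2).
\end{equation}
This set is compact and contains $v$. Let $u$ minimize $s_k$ on $\mathcal U$. We claim that no $k$ movable entries of $u$ form a chain
\begin{equation}\label{eq:chain}
u_1>u_2\ge u_3>u_4\ge\cdots\ge u_{2h-1}>u_{2h}\ge u_{2h+1}>0 .
\end{equation}

Suppose they do, and let $P(x)=\prod_{s\le k}(x-u_s)$. Then $P$ is negative on each interval $(u_{2j},u_{2j-1})$ and at $0$. For small $\tau>0$, the polynomial $P+\tau$ has two roots in each of these $h$ intervals and one in $(0,u_k)$. Thus its $k$ roots are simple and lie in $(0,w)$. They tend to $u_1,\dots,u_k$ as $\tau\to0$. Use them as the new entries, and call the resulting vector $u(\tau)$.

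By \eqref{eq:move}, the power sums of degree less than $k$ are unchanged, and $s_k$ decreases by $k\tau$. Since $k\ge3$, the quantities $S$ and $\beta$ of Lemma~\ref{lem:cost} equal $S_\theta$ and $\beta_\theta$ along the whole path. That lemma and \eqref{eq:move} give $d_\theta(u(\tau),u)\le(C_0\beta_\theta)^k\tau$. By the triangle inequality, $u(\tau)\in\mathcal U$. This contradicts minimality.

\emph{Step 2: its distance from $v$.} The polynomial $f(x)=x^3\prod_{\ell<j<r}(x-w_j)^2$ is monic of degree $k$ and nonnegative on $[0,\infty)$. With sums over movable positions, \eqref{eq:U} gives
\begin{equation}
s_k(v)-s_k(u)=\sum f(v_i)-\sum f(u_i)\le\sum f(v_i)\le S_\theta\,w_r^{3-\theta}\prod_{\ell<j<r}w_j^2 .
\end{equation}
The last inequality holds because only entries $v_i\le w_r$ contribute. Multiply by $\beta_\theta^k$ and use $\beta_\theta^\theta S_\theta=m$. There remain $k-\theta$ factors $\beta_\theta w_j$, and each $j$ occurs at most twice. By \eqref{eq:decay}, such a factor is at most $(m/(nr))^{1/\theta}\,r/j$. Since $\Lambda_\theta=m(m/(nr))^{(2r+1-\theta)/\theta}$, we obtain
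\begin{equation}
\beta_\theta^k\big(s_k(v)-s_k(u)\big)\le m\Big(\frac m{nr}\Big)^{(k-\theta)/\theta}\Big(\frac{r^r}{r!}\Big)^2\le e^{2r}\Big(\frac{nr}m\Big)^{2\ell}\Lambda_\theta .
\end{equation}
Moreover, $(nr/m)^\ell\le e^{\ell nr/m}\le e^{r/\eta^2}$. By \eqref{eq:U},
\begin{equation}\label{eq:main}
d_\theta(u,v)\le\big(C_0^3\,e^{2+2/\eta^2}\big)^r\Lambda_\theta .
\end{equation}

\emph{Step 3: rounding.} List the positive movable entries of $u$ and remove them in rounds. In round $j$, remove all copies of the largest remaining value $b_j$. Then, if any entries remain, remove one copy of the largest remaining value $b_j'$. This produces
\begin{equation}
b_1>b_1'\ge b_2>b_2'\ge\cdots .
\end{equation}
The list is exhausted within $h$ rounds, since otherwise it would contain a chain \eqref{eq:chain}. Raise each of the single entries $b_j'$ to $b_j$, one at a time. The resulting vector $u'$ has order at most $\ell+h=r$, and it has the same length as $v$.

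The intervals $(b_j',b_j)$ are disjoint subsets of $[0,w]$, so the total increase is at most $w$. Raising an entry can only decrease the quantity $\beta$ of Lemma~\ref{lem:cost}. That lemma with $k=1$ therefore gives
\begin{equation}
d_\theta(u',u)\le C_0\beta_\theta w\le C_0\eta\le\varepsilon .
\end{equation}
Together with \eqref{eq:main}, this shows that $u'$ satisfies \eqref{eq:upper}. \hfill$\blacksquare$

\end{document}
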